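# A Short Proof of Convergence of Online EM for a Mixture of Multiple Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed linear regression (MLR) describes data produced by several linear laws when the law behind each observation is hidden. Liu, Liu and Guo (2024) showed that an online projected EM algorithm for this model converges locally and almost surely, with any number of sub-models, unknown mixing weights and dependent regressors. Their proof combines Ljung's ODE method with a long stability analysis. We give a short, self-contained proof without differential equations. A least-squares energy inequality bounds the estimation error by one scalar function, and an exact identity expresses that function through pairs of sub-models. The proof covers the well-separated regime of the original analysis, with a projection radius proportional to the separation. It also gives a positive radius at every signal-to-noise ratio, and neither conclusion requires symmetric regressors.

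## 1. Introduction

Many regression problems involve several populations, each with its own linear input-output law. Mixed linear regression (MLR) models the case in which the population of a sample is not recorded. The expectation maximization (EM) algorithm (Dempster et al., 1977) replaces the missing label by its posterior probabilities and then solves weighted least-squares problems. For streaming data these problems can be solved recursively, and the basic question is whether the resulting estimates are consistent.

**Related Works.** For independent Gaussian regressors, local convergence of offline EM was proved by Balakrishnan et al. (2017) for two symmetric sub-models, and by Kwon & Caramanis (2020) for many well-separated ones. Cappé & Moulines (2009) showed that online EM with independent observations approaches the stationary points of a Kullback–Leibler divergence, under a stability assumption. For dependent regressors, Liu et al. (2023; 2025) obtained global results for two sub-models.

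The closest work is Liu et al. (2024), which introduced the algorithm studied here. Its main result, Theorem 3.1, is the local almost sure convergence of that algorithm for any number of sub-models. We know of no other proof of this theorem.

**Limitations of Existing Work.** The existing proof has two costs.

Firstly, it is long. It invokes the theorem of Ljung (1977) for a system of ODEs whose state includes all the gain matrices. The derivative of a Lyapunov function is then expanded by the mean value theorem, and the resulting terms, involving up to three sub-models each, are bounded on separate events. The verification occupies displays (20)–(69) of that paper.

Secondly, these bounds require a large signal-to-noise ratio and an elliptically symmetric regressor density.

**Challenges and Contributions.** The posterior weights depend on past estimates, the regressors are dependent, and the mixing weights may start far from their true values. We deal with these difficulties as follows.

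- We sum an energy inequality along the algorithm itself. One summation by parts handles the dependence, so no stochastic approximation theorem is needed.
- We write the mean energy increment as an exact sum over pairs of sub-models. For well-separated models, a single estimate for one pair then proves convergence.
- From the same identity we obtain local convergence at every signal-to-noise ratio.

Several ingredients are borrowed. The quadratic part of the energy is classical for least squares (Lai & Wei, 1982; Guo, 1995), and Liu et al. (2024) use it to derive a rate once convergence is known. The entropy part and its chi-square drift come from the analysis of Newton's recursive estimate of a mixing distribution (Martin & Ghosh, 2008; Tokdar et al., 2009). Our local expansion is a form of the missing information principle (Dempster et al., 1977; Louis, 1982), combined with an identifiability argument in the style of Teicher (1963). The comparison of separation, error and noise in Section 4.3 follows Balakrishnan et al. (2017) and Kwon & Caramanis (2020). Uniform laws of large numbers and summation by parts are standard devices (Jennrich, 1969; Benveniste et al., 1990). We prove everything we use from these sources. The only probabilistic limit theorems we quote are the strong laws for integrable i.i.d. variables and for bounded martingale differences.

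Section 2 describes the model and the algorithm, Section 3 states the theorem, and Section 4 proves it. Section 5 concludes, and Appendix A proves two routine lemmas.

## 2. Problem Formulation

### 2.1. Basic Notations

We write $[m]=\{1,\dots,m\}$, $v^\tau$ for the transpose, and $\|\cdot\|$ for the Euclidean and operator norms. Symmetric matrices are compared in the semidefinite order, and $\lambda_{\min}$ is the smallest eigenvalue. The constant $C$ may change from line to line. Asymptotic statements about random sequences hold almost surely (a.s.), with implied constants that may depend on the sample path.

### 2.2. Problem Statement

The observations $\{\phi_k,y_{k+1}\}_{k\ge1}$ satisfy

$$y_{k+1}=\beta_{z_k}^{*\tau}\phi_k+w_{k+1},\tag{1}$$

with regressor $\phi_k\in\mathbb R^d$, hidden label $z_k\in[m]$, $m\ge2$, and noise $w_{k+1}$. The task is to estimate $\theta^*=(\beta^*,\pi^*)$, which consists of the vectors $\beta_i^*$ and the label probabilities $\pi_i^*$.

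### 2.3. Assumptions

Let $\xi=(\phi,z,w)$ have independent components, where $\phi$ has a density $g$ with $E\|\phi\|^4<\infty$, $P(z=i)=\pi_i^*$, and $w\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$ known. Since $\phi$ has a density, $G=E\{\phi\phi^\tau\}$ is positive definite. Put $y=\beta_z^{*\tau}\phi+w$ and $\xi_k=(\phi_k,z_k,w_{k+1})$.

**Assumption 2.1.** The vectors $\beta_i^*$ are distinct, and $\pi_i^*\ge\pi_{\min}>0$ for all $i$.

**Assumption 2.2.** The pair $(z_k,w_{k+1})$ has the law of $(z,w)$ and is independent of $\mathcal F_k=\sigma\{\xi_1,\dots,\xi_{k-1},\phi_k\}$.

**Assumption 2.3.** The regressors are ergodic with limiting density $g$: for each continuous $f$ with $|f(x)|\le C(1+\|x\|^4)$,

$$\frac1n\sum_{k=1}^nf(\phi_k)\to Ef(\phi),\quad\text{a.s.}$$

*Remark* 2.4. These are the hypotheses of Liu et al. (2024), in the sense in which that paper uses them, with elliptical symmetry removed. Its wording is briefer: ergodicity is defined through averages of the sequence itself, and $z_k$ is said to be independent of $\phi_k$. Its proof, however, starts from the law of large numbers for functions of $\xi_k$ (Lemma A.1 there), and Assumptions 2.2–2.3 spell out the usual meaning that yields this law. Some such reading is necessary. For example, $\phi_k=(-1)^k\phi_0$ with $\phi_0\sim\mathcal N(0,I)$ is stationary and averages to its mean, but excites only one direction.

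We use Assumptions 2.2–2.3 only to prove a special case of that law, namely (20) in Appendix A.1. Our proof therefore applies under any reading of the hypotheses that supports the original one.

### 2.4. Online Projected-EM Algorithm

Let $D_i=\{x:\|x-\beta_i^*\|\le d_i\}$ with $d_i>0$, and let $\Theta=D_1\times\dots\times D_m\times[\pi_{\min},1]^m$. For $\theta=(\beta,\pi)$ with positive weights, define

$$\alpha_i(\theta,\xi)=\frac{\pi_i\exp\big(-(y-\beta_i^\tau\phi)^2/(2\sigma^2)\big)}{\sum_j\pi_j\exp\big(-(y-\beta_j^\tau\phi)^2/(2\sigma^2)\big)}.$$

**Algorithm 1** (Liu et al., 2024). Choose $\theta_1\in\Theta$ and $P_{1,i}>0$. Given $\theta_k=(\beta_k,\pi_k)$, set $\alpha_{k,i}=\alpha_i(\theta_k,\xi_k)$ and

$$\begin{aligned}
P_{k+1,i}^{-1}&=P_{k,i}^{-1}+\alpha_{k,i}\phi_k\phi_k^\tau,\\
\beta_{k+1,i}&=\Pi_{D_i}\big[\beta_{k,i}+\alpha_{k,i}P_{k+1,i}\phi_k(y_{k+1}-\beta_{k,i}^\tau\phi_k)\big],\\
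\pi_{k+1,i}&=\Pi_{[\pi_{\min},1]}\big[\pi_{k,i}+(\alpha_{k,i}-\pi_{k,i})/k\big],
\end{aligned}\tag{2}$$

where $\Pi$ is the Euclidean projection.

By the matrix inversion formula, this is recursion (7) of that paper. The projected weights need not sum to one, and we never assume that they do. A start outside $\Theta$ with positive weights enters $\Theta$ after one step, which does not affect the proof.

## 3. Main Results

Put

$$R_{\min}^*=\min_{i\ne j}\|\beta_i^*-\beta_j^*\|,\quad d_{\max}=\max_id_i,\quad\underline\pi=\min_i\pi_i^*,\quad\Lambda=\log(e/\pi_{\min}).$$

We call $g$ *elliptical* if $\Sigma^{-1/2}\phi$ is rotation invariant for some $\Sigma>0$.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. For all initial values, Algorithm 1 satisfies*

$$\beta_{k,i}\to\beta_i^*\quad\text{and}\quad\pi_{k,i}\to\pi_i^*,\quad i\in[m],\quad\text{a.s.},$$

*in each of the following cases.*

*(i) $d_{\max}\le d_0$, where $d_0>0$ depends only on $g$, $\sigma$, $\theta^*$ and $\pi_{\min}$.*

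*(ii) $R_{\min}^*\ge b(\sigma+d_{\max})$, where $b$ depends only on $g$ and $\pi_{\min}$.*

*(iii) The density $g$ is elliptical, $P(|v^\tau\phi|\le x)\le Cx$ for all unit vectors $v$ and all $x>0$, and*

$$R_{\min}^*\ge\frac{b_0}{\underline\pi}\big(\sigma\Lambda^{3/2}+d_{\max}\big),$$

*where $b_0$ depends only on $g$.*

*Remark* 3.2. Case (i) is the local convergence asserted in Theorem 3.1 of Liu et al. (2024), with no condition on the signal-to-noise ratio. Their proof is carried out under

$$R_{\min}^*\ge b_2m\max\big\{\sigma[\log(b_1m/\pi_{\min})]^{3/2},\,d_{\max}^3,\,d_{\max}\big\}.\tag{3}$$

The constants $b_1,b_2$ are left unspecified, and are chosen to absorb an error term proportional to $m\sigma/\pi_{\min}$ (display (68) there). Condition (3) with $b_1=e$ and $b_2=2b/m$ implies (ii), so that regime is covered too.

Case (iii) makes the dependence on the weights explicit, under the small-ball bound used in their display (27). It gives (3) with $b_1=e$ and $b_2=2b_0/(m\underline\pi)$, which is $2b_0$ for equal weights. The term $d_{\max}^3$ is not needed.

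## 4. Proof of Main Results

Dividing $y$, $w$, $\beta_i$, $\beta_i^*$ and $d_i$ by $\sigma$, we may assume $\sigma=1$. Write $\tilde\beta_i=\beta_i-\beta_i^*$, $\alpha_i^*=\alpha_i(\theta^*,\xi)$, and

$$u_i=\tilde\beta_i^\tau\phi,\qquad r_i=y-\beta_i^{*\tau}\phi,\qquad s_i=\log\frac{\pi_i}{\pi_i^*},\qquad\ell_i=s_i+u_ir_i-\frac{u_i^2}2.$$

Expectations are over $\xi$ with $\theta$ fixed, and $E_j=E\{\,\cdot\mid z=j\}$. The definition of $\alpha_i$ and Bayes' rule give

$$\alpha_i=\frac{\alpha_i^*e^{\ell_i}}{\sum_j\alpha_j^*e^{\ell_j}},\qquad E\{\alpha_j^*f(\phi,y)\}=\pi_j^*E_jf(\phi,y).\tag{4}$$

Note that $r_j=w$ under $E_j$.

### 4.1. The Energy and Its Mean Increment

Let $W=1+\|\phi\|^4+w^4$, and let $W_k$ be its value at $\xi_k$. The first lemma is a standard uniform law of large numbers, proved in Appendix A.1.

**Lemma 4.1.** *If $f(\theta,\xi)$ is continuous and $|f|\le CW$ for $\theta\in\Theta$, then*

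$$S_n(\theta):=\sum_{k=1}^n[f(\theta,\xi_k)-Ef(\theta,\xi)]=o(n)$$

*uniformly on $\Theta$, a.s.*

In particular $\sum_{k\le n}W_k=O(n)$, and hence

$$\sum_{k\le n}\epsilon_kW_k=o(n)\quad\text{whenever }\epsilon_k\to0.\tag{5}$$

The next lemma lets us replace the fixed $\theta$ by the moving estimate.

**Lemma 4.2.** *Almost surely, $\liminf_n\lambda_{\min}(P_{n,i}^{-1})/n>0$. Moreover, if $f$ and $\nabla_\theta f$ are continuous and bounded by $CW$ for $\theta\in\Theta$, and $\bar f(\theta)=Ef(\theta,\xi)$, then*

$$\sum_{k=1}^n\big[f(\theta_k,\xi_k)-\bar f(\theta_k)\big]=o(n),\quad\text{a.s.}\tag{6}$$

*Proof.* The function $\underline\alpha_i(\xi)=\min_{\theta\in\Theta}\alpha_i(\theta,\xi)$ is continuous and strictly positive. By Lemma 4.1,

$$\frac1nP_{n+1,i}^{-1}\ge\frac1n\sum_{k=1}^n\underline\alpha_i(\xi_k)\phi_k\phi_k^\tau\to E\{\underline\alpha_i\phi\phi^\tau\}>0.$$

This proves the first claim. Thus $\|P_{k,i}\|=O(1/k)$. Since projections are nonexpansive, (2) gives $\|\theta_{k+1}-\theta_k\|=O(W_k/k)$.

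Summation by parts turns the left side of (6) into

$$S_n(\theta_n)+\sum_{k<n}\big[S_k(\theta_k)-S_k(\theta_{k+1})\big].$$

By Lemma 4.1, both $S_k$ and $\nabla S_k$ are $o(k)$ uniformly on the convex set $\Theta$. So the first term is $o(n)$ and the $k$-th bracket is $o(1)W_k$. Now apply (5). □

Define

$$L(\pi)=\sum_i\pi_i^*(e^{s_i}-1-s_i),\qquad V_n=\frac12\sum_i\tilde\beta_{n,i}^\tau P_{n,i}^{-1}\tilde\beta_{n,i}+(n-1)L(\pi_n).$$

The $i$-th summand of $L$ is strictly convex in $\pi_i$, has derivative $1-\pi_i^*/\pi_i$, and attains its minimum $0$ at $\pi_i^*$. By Lemma 4.2, the theorem follows once $V_n/n\to0$. The increment of $V_n$ is governed by

$$F(\theta,\xi)=L(\pi)+\sum_i\Big[\alpha_i\Big(u_ir_i-\frac{u_i^2}2\Big)+\Big(1-\frac{\pi_i^*}{\pi_i}\Big)(\alpha_i-\pi_i)\Big],\qquad H(\theta)=EF(\theta,\xi).\tag{7}$$

On any compact set of parameters with positive weights, $\ell_i$ and $\nabla\ell_i$ are bounded by $C\sqrt W$. So is $\nabla\alpha_i=\alpha_i(\nabla\ell_i-\sum_j\alpha_j\nabla\ell_j)$. Hence (6) applies to $F$ and to the entries of $\alpha_i\phi\phi^\tau$. The function $H$ is continuous and does not depend on the radii $d_i$.

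**Lemma 4.3.** *Almost surely, $\limsup_nV_n/n\le\limsup_nH(\theta_n)$.*

*Proof.* The projections cannot increase $V_{k+1}$. Indeed, $\Pi_{D_i}$ multiplies the error by a number in $[0,1]$, and the other projection moves a weight towards $\pi_i^*$ without passing it.

Evaluate $u_i$ and $r_i$ at $(\theta_k,\xi_k)$, and put $v=\alpha_{k,i}(r_i-u_i)\phi_k$. The error before projection is $\tilde\beta_{k,i}+P_{k+1,i}v$, so

$$\begin{aligned}
\tilde\beta_{k+1,i}^\tau P_{k+1,i}^{-1}\tilde\beta_{k+1,i}
&\le\tilde\beta_{k,i}^\tau P_{k+1,i}^{-1}\tilde\beta_{k,i}+2\tilde\beta_{k,i}^\tau v+v^\tau P_{k+1,i}v\\
&=\tilde\beta_{k,i}^\tau P_{k,i}^{-1}\tilde\beta_{k,i}+\alpha_{k,i}(2u_ir_i-u_i^2)+O(W_k/k).
\end{aligned}$$

For $k\ge2$ the weights before projection lie in $[\pi_{\min}/2,1]$. Taylor's formula therefore gives

$$kL(\pi_{k+1})\le kL(\pi_k)+\sum_i\Big(1-\frac{\pi_i^*}{\pi_{k,i}}\Big)(\alpha_{k,i}-\pi_{k,i})+O(1/k).$$

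Together these yield $V_{k+1}\le V_k+F(\theta_k,\xi_k)+O(W_k/k)$. Summing and using (5) and (6), we obtain $V_{n+1}\le\sum_{k\le n}H(\theta_k)+o(n)$. □

It remains to study the deterministic function $H$. Put $t_{ij}=\ell_i-\ell_j$ and $\kappa_i=e^{-s_i}-1+s_i\ge0$.

**Lemma 4.4.** *For every $\theta$ with positive weights,*

$$H=J-\sum_i\Big(\kappa_iE\alpha_i+\frac{\pi_i^*}2Eu_i^2\Big),\qquad J=\sum_{i\ne j}E\Big\{\alpha_i\alpha_j^*\,t_{ij}\tanh\frac{t_{ij}}2\Big\},\tag{8}$$

*where the last sum runs over ordered pairs.*

*Proof.* Since $L(\pi)=\sum_i(\pi_i-\pi_i^*-\pi_i^*s_i)$ and $1-\pi_i^*/\pi_i=s_i-\kappa_i$, formula (7) becomes

$$F=\sum_i\big[\alpha_i(\ell_i-\kappa_i)-\pi_i^*s_i\big].$$

By (4), $E\{\alpha_i^*\ell_i\}=\pi_i^*(s_i-\frac12Eu_i^2)$. Thus the formula for $H$ holds with $J$ equal to the expectation of

$$\sum_i(\alpha_i-\alpha_i^*)\ell_i=\sum_{i,j}\alpha_i\alpha_j^*t_{ij}=\sum_{i<j}(\alpha_i\alpha_j^*-\alpha_j\alpha_i^*)t_{ij}.$$

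Again by (4), $\alpha_i\alpha_j^*=e^{t_{ij}}\alpha_j\alpha_i^*$. Hence $\alpha_i\alpha_j^*-\alpha_j\alpha_i^*=(\alpha_i\alpha_j^*+\alpha_j\alpha_i^*)\tanh(t_{ij}/2)$. This gives the stated $J$, because $t\tanh(t/2)$ is even. □

### 4.2. Proof of Theorem 3.1(i)

**Step 1: Linear independence.** For constants $a_i\in\mathbb R$ and $v_i\in\mathbb R^d$,

$$\sum_i\alpha_i^*(a_i+r_iv_i^\tau\phi)=0\ \text{ a.s.}\quad\Longrightarrow\quad a_i=0,\ v_i=0\ \text{ for all }i.\tag{9}$$

To see this, note that the numbers $\mu_i=\beta_i^{*\tau}\phi$ are a.s. distinct, and that $y$ has a positive density given $\phi$. For almost every $\phi$, the hypothesis therefore says that

$$\sum_i\pi_i^*e^{-\mu_i^2/2}\big[a_i+(y-\mu_i)v_i^\tau\phi\big]e^{\mu_iy}=0\quad\text{for all }y\in\mathbb R.$$

Letting $y\to\infty$ shows that the bracket with the largest $\mu_i$ vanishes identically, then the next one, and so on. Thus $a_i=0$ and $v_i^\tau\phi=0$ a.s., which proves (9).

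**Step 2: Expansion at $\theta^*$.** Let $\ell_i^0=s_i+u_ir_i$, and consider two quadratic forms in $(\tilde\beta,s)$:

$$q=E\sum_i\alpha_i^*(\ell_i^0)^2=\sum_i\pi_i^*\big(s_i^2+\tilde\beta_i^\tau G\tilde\beta_i\big),\qquad I=E\Big(\sum_i\alpha_i^*\ell_i^0\Big)^2.$$

Both are positive definite, the second by (9). Fix $\gamma\in(0,1/4)$ with $I\ge3\gamma q$.

As $\theta\to\theta^*$, we have $|\ell_i^0|\le C\sqrt{qW}$ and $|\ell_i-\ell_i^0|\le Cq\sqrt W$. Also $E\{|\alpha_i-\alpha_i^*|W\}\to0$ by dominated convergence. Since $t\tanh(t/2)\le t^2/2$,

$$J\le\frac12\sum_{i,j}E\big\{\alpha_i^*\alpha_j^*(\ell_i^0-\ell_j^0)^2\big\}+o(q)=q-I+o(q).$$

The sum subtracted from $J$ in (8) is $q/2+o(q)$, so $H\le q/2-I+o(q)$. We can therefore choose $\delta>0$ such that, on $\mathcal U=\{\theta:\max_i\|\tilde\beta_i\|\le\delta,\ L(\pi)\le\delta\}$,

$$H\le(\tfrac12-2\gamma)q,\qquad L\ge(\tfrac12-\gamma)\sum_i\pi_i^*s_i^2,\qquad E\{\alpha_i\phi\phi^\tau\}\ge(1-2\gamma)\pi_i^*G.\tag{10}$$

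The second bound follows from Taylor's formula, and the third from continuity and (4).

**Step 3: The estimates eventually stay in $\mathcal U$.** Suppose first that $\beta=\beta^*$, and put $X=\sum_i\alpha_i^*e^{s_i}$. By (4), $\sum_ie^{-s_i}\alpha_i=1/X$ and $EX=\sum_i\pi_i$. Hence (7) gives

$$H(\beta^*,\pi)-L(\pi)=E\{2-X-1/X\}=-E\{(X-1)^2/X\}.\tag{11}$$

By (9) with $a_i=e^{s_i}-1$ and $v_i=0$, this is negative unless $\pi=\pi^*$, in which case $H=0$. Thus

$$H(\theta)<\max\{L(\pi),\delta\}\tag{12}$$

on the compact set $\{\beta^*\}\times[\pi_{\min},1]^m$. By continuity there is $d_0\in(0,\delta]$ such that (12) holds on all of $\Theta$ whenever $d_{\max}\le d_0$.

Let $\bar L=\limsup_nL(\pi_n)$, and choose a limit point $\hat\theta=(\hat\beta,\hat\pi)$ of $\{\theta_n\}$ with $H(\hat\theta)=\limsup_nH(\theta_n)$. Lemma 4.3 and (12) give

$$\bar L\le H(\hat\theta)<\max\{L(\hat\pi),\delta\}\le\max\{\bar L,\delta\}.$$

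So $\bar L<\delta$, and $\theta_n\in\mathcal U$ for all large $n$.

**Step 4: Convergence.** Applying (6) to $\alpha_i\phi\phi^\tau$ and using the last two bounds in (10), we get

$$V_n/n\ge(\tfrac12-\gamma)q(\theta_n)-o(1).$$

Let $\bar q=\limsup_nq(\theta_n)$, which is finite. Lemma 4.3 and the first bound in (10) give $(\frac12-\gamma)\bar q\le(\frac12-2\gamma)\bar q$. Hence $\bar q=0$, that is, $\theta_n\to\theta^*$. □

### 4.3. Proof of Theorem 3.1(ii) and (iii)

We show that $H\le0$ on $\Theta$. Lemma 4.3 then gives $V_n/n\to0$, as required. In this subsection, constants depend only on $g$.

Put $N=1+\|\phi\|$, and define the nondecreasing function

$$\omega(t)=\sup_{\|v\|=1}E\Big\{N^2\exp\Big(-\frac{|v^\tau\phi|}{tN}\Big)\Big\},\qquad t>0.$$

It measures the mass of $\phi$ near a hyperplane. The following elementary fact is proved in Appendix A.2.

**Lemma 4.5.** *We have $\omega(t)\to0$ as $t\to0$. If $g$ is as in case (iii), then $\omega(t)\le Ct$.*

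Set

$$\varepsilon=\omega(d_{\max}/R_{\min}^*)+\Lambda\,\omega(\sqrt\Lambda/R_{\min}^*).$$

In case (ii), $\varepsilon\le(1+\Lambda)\omega(\sqrt\Lambda/b)$. In case (iii), $\varepsilon\le C\underline\pi/b_0$. It therefore suffices to prove $H\le0$ when $\varepsilon/\underline\pi$ is below a positive constant depending only on $g$.

**Step 1: One pair of sub-models.** Fix $\theta\in\Theta$ and $i\ne j$, and condition on $z=j$. Put

$$\Delta=(\beta_j^*-\beta_i^*)^\tau\phi,\qquad U=|u_i|+|u_j|,\qquad M=1+\Delta^2\,\mathbb I_{\{|\Delta|>4U\}},$$

so that $r_j=w$ and $r_i=w+\Delta$. We claim that

$$\alpha_iM\le Ce^{w^2/4}\Big[\exp\Big(-\frac{|\Delta|}{d_{\max}N}\Big)+\Lambda\exp\Big(-\frac{|\Delta|}{\sqrt\Lambda}\Big)\Big].\tag{13}$$

If $|\Delta|\le4U$, then $\alpha_iM\le1$ and $|\Delta|\le8d_{\max}N$, so the first term suffices.

If $|\Delta|>4U$, then

$$\alpha_i\le\exp\Big(1+\frac{w^2}4-\frac{\Delta^2}{64\Lambda}\Big).\tag{14}$$

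For $|w|>|\Delta|/4$ this holds because the right side exceeds $1$. For $|w|\le|\Delta|/4$, we have

$$|r_i-u_i|-|r_j-u_j|\ge|\Delta|-2|w|-U\ge|\Delta|/4,$$

and so $\alpha_i\le\alpha_i/\alpha_j\le\pi_{\min}^{-1}e^{-\Delta^2/32}$. Then (14) follows from $\alpha_i\le\alpha_i^{1/\Lambda}$ and $\pi_{\min}^{-1/\Lambda}\le e$. With $x=|\Delta|/\sqrt\Lambda$, we have $M\le\Lambda(1+x^2)$ and $(1+x^2)e^{-x^2/64}\le Ce^{-x}$. Thus (14) implies (13).

Multiply (13) by $N^2(1+w^2)$ and take expectations. Since $N\ge1$, $w$ is independent of $\phi$, and $E\{(1+w^2)e^{w^2/4}\}<\infty$, we obtain

$$E_j\{\alpha_iMN^2(1+w^2)\}\le C\varepsilon.\tag{15}$$

To apply this to $J$, let $h(t)=\min\{|t|,t^2\}$. Then $t\tanh(t/2)\le h(t)$ and $h(s_i)\le3\kappa_i$. In the decomposition

$$t_{ij}=s_i-s_j+(u_i-u_j)w+\tfrac12(u_j^2-u_i^2)+u_i\Delta,$$

the values of $h$ at the five terms are at most $3\kappa_i$, $3\kappa_j$, $U^2w^2$, $U^2$ and $4U^2M$, respectively. The value of $h$ at their sum is at most $25$ times the largest of these. Put $K_i=\kappa_i+Eu_i^2$. Since $u_i^2\le N^2Eu_i^2/\lambda_{\min}(G)$, it follows that

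$$h(t_{ij})\le C(K_i+K_j)MN^2(1+w^2).\tag{16}$$

**Step 2: Summing over pairs.** By (4), (8), (15), (16) and $m\le1/\underline\pi$,

$$J\le C\varepsilon\sum_{i\ne j}\pi_j^*(K_i+K_j)\le\frac{2C\varepsilon}{\underline\pi}\sum_i\pi_i^*K_i.\tag{17}$$

Estimate (15) also gives $E_j\alpha_i\le C\varepsilon$ for $i\ne j$, whence

$$E\alpha_j\ge\pi_j^*E_j\alpha_j\ge\pi_j^*(1-C\varepsilon/\underline\pi).\tag{18}$$

Take a common constant $C$ in (17) and (18). If $C\varepsilon/\underline\pi\le1/4$, then (8) yields

$$H\le\frac12\sum_i\pi_i^*K_i-\frac12\sum_i\pi_i^*(\kappa_i+Eu_i^2)=0.\tag{19}$$

This completes the proof of Theorem 3.1. □

*Remark* 4.6. The sets $D_i$ in Algorithm 1 are centred at the true parameters. The proof also covers arbitrary compact convex sets with $\beta_i^*\in D_i\subset\{x:\|x-\beta_i^*\|\le d_i\}$, provided the projection is taken in the norm defined by $P_{k+1,i}^{-1}$. That projection does not increase $V_{k+1}$. The step bound in Lemma 4.2 also persists, because $\|P_{k,i}\|=O(1/k)$ and $\|P_{k,i}^{-1}\|=O(k)$.

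## 5. Conclusion

Almost sure local convergence of online projected EM for MLR follows from one energy inequality and one identity for its mean increment. For well-separated sub-models the increment is nonpositive on the whole projection set. At any signal-to-noise ratio, it is strictly smaller than the normalized energy near the true parameter. We have not revisited the rate and clustering theorems of Liu et al. (2024), or their variant with unknown noise variance. The radius $d_0$ comes from a compactness argument, and it would be useful to estimate it when the separation is small.

## A. Proofs of Auxiliary Lemmas

### A.1. Proof of Lemma 4.1

We first show that

$$\frac1n\sum_{k=1}^nf(\xi_k)\to Ef(\xi)\ \text{ a.s., if $f$ is bounded and continuous or $f=W$.}\tag{20}$$

For $f=W$, use Assumption 2.3 and the strong law for the i.i.d. variables $w_{k+1}^4$. For bounded continuous $f$, put $f_0(x)=Ef(x,z,w)$, which is also bounded and continuous. By Assumption 2.2, the variables $f(\xi_k)-f_0(\phi_k)$ are bounded martingale differences, so their averages tend to zero. Assumption 2.3 applied to $f_0$ gives (20).

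Now let $f(\theta,\xi)$ be as in the lemma. For a positive integer $T$, let $\chi_T(\xi)\in[0,1]$ be continuous, compactly supported, and equal to $1$ on $\{W\le T\}$. Since $\Theta$ is compact, $f\chi_T$ is uniformly continuous. The family $\{f(\theta,\cdot)\chi_T:\theta\in\Theta\}$ therefore has a finite $\epsilon$-net in the supremum norm for every $\epsilon>0$, and (20) holds uniformly over this family.

The remainder $f(1-\chi_T)$ is bounded in absolute value by $C(W-W\chi_T)$, whose averages converge by (20). Consequently,

$$\limsup_n\ \sup_{\theta\in\Theta}\frac{|S_n(\theta)|}n\le2C\,E\{W\mathbb I_{\{W>T\}}\},\quad\text{a.s.}$$

Let $T\to\infty$. □

### A.2. Proof of Lemma 4.5

The expectation defining $\omega(t)$ is continuous in $v$. For each unit vector $v$ it decreases to $0$ as $t\downarrow0$, because $v^\tau\phi\ne0$ a.s. Dini's theorem on the unit sphere gives $\omega(t)\to0$.

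For the second claim, note that if $Y\ge0$ and $P(Y\le x)\le Cx$ for all $x>0$, then

$$Ee^{-Y/t}=\int_0^\infty e^{-x}P(Y\le tx)\,dx\le Ct.\tag{21}$$

Write $\Sigma^{-1/2}\phi=\rho\zeta$, where $\zeta$ is uniform on the unit sphere and independent of $\rho\ge0$. Then $N\le C(1+\rho)$.

On $\{\rho\le1\}$, $N$ is bounded. By (21) with $Y=|v^\tau\phi|$, this event contributes at most $Ct$ to the expectation.

On $\{\rho>1\}$, we have $|v^\tau\phi|/N\ge|a^\tau\zeta|/C$, where $a=\Sigma^{1/2}v/\|\Sigma^{1/2}v\|$. The uniform law on the sphere satisfies $P(|a^\tau\zeta|\le x)\le Cx$. By independence and (21), this event contributes at most

$$C\,E(1+\rho)^2\;E\exp\big(-|a^\tau\zeta|/(Ct)\big)\le Ct.$$

Both bounds are uniform in $v$. □
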